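# THE LIMITS OF RANDOMIZATION IN LEARNING-AUGMENTED ONLINE SCHEDULING WITH AND WITHOUT REJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study randomized online scheduling on $m$ identical machines when every job carries a predicted assignment. Deterministic $(1+\varepsilon)$-consistent algorithms are known to have optimal robustness $1/\varepsilon+O(1)$ in two regimes: without rejection when $m\ge1/\varepsilon$, and with rejection when $m\le1/\varepsilon$. We ask how far randomization can improve these bounds against an oblivious adversary.

Without rejection, we prove a lower bound of $(\gamma_*^2-o(1))/\varepsilon$ as $\varepsilon\to0$ and $m\varepsilon\to\infty$. Here $\gamma_*^2\approx0.811$, and $1+\gamma_*$ is the optimal ratio of online fractional vertex cover. The constant is tight when robustness is measured against List Scheduling, or only on inputs with at most $m$ jobs. Against the optimum on all inputs, we show that the best constant is strictly below one.

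With rejection, we determine the trade-off exactly at every robustness level $R\ge m$: the best consistency is $mR\,(1-(1-1/R)^{1/m})$.

## 1 INTRODUCTION

In online makespan minimization, jobs arrive one at a time and must be placed irrevocably on one of $m$ identical machines (Graham, 1966). In the variant with rejection, a job may instead be declined for a penalty, which is added to the makespan (Bartal et al., 1996).

A learning-augmented scheduler also receives a suggested action for each job. Its *consistency* is its competitive ratio when the suggestions form an optimal solution, and its *robustness* is its ratio under arbitrary suggestions. Anonymous (2026) studied deterministic $(1+\varepsilon)$-consistent schedulers in this model. Without rejection and for $\varepsilon<1/2$, they proved that the best robustness is at least $\min\{m,1/\varepsilon\}$ and exceeds this value by at most $1+\varepsilon/4$. With rejection, they showed that the best consistency at robustness $R\ge m$ is $\sum_{s=0}^{m-1}R^{-s}$. They left randomized algorithms open.

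In this work, we bound what randomization can add. Without rejection, their hard instance points every job to one machine, and with unit jobs it yields a randomized lower bound of only about $1/(2\varepsilon)$. We show that the adversary does much better by alternating between two threats: larger jobs, which make it costly to override the predictions, and larger predicted loads, which make it costly to follow them. This alternation embeds online vertex cover with two-sided arrivals into the scheduling problem.

Our contributions are as follows.

- **A lower bound without rejection.** As $\varepsilon\to0$ and $m\varepsilon\to\infty$, every randomized $(1+\varepsilon)$-consistent algorithm has robustness at least $(\gamma_*^2-o(1))/\varepsilon$. Randomization can thus lower the leading term of the deterministic bound by less than 19%. The constant is optimal if robustness is measured against List Scheduling or only on inputs with at most $m$ jobs (Sections 3.2 and 3.4).
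- **A separation from deterministic algorithms.** For all sufficiently small $\varepsilon$ and all $m$, robustness $(1-\delta)/\varepsilon$ is achievable on all inputs, where $\delta>0$ is a very small absolute constant (Section 3.3).
- **The exact trade-off with rejection.** For every $m\ge2$ and $R\ge m$, the best consistency of an $R$-robust randomized algorithm is $mR\,(1-(1-1/R)^{1/m})$ (Section 4).

The table gives the coefficient of $1/\varepsilon$ in the optimal robustness as $\varepsilon\to0$. We do not close the gap in its first row.

| Setting | Deterministic (Anonymous, 2026) | Randomized (this work) |
|---|---|---|
| No rejection, $m\varepsilon\to\infty$ | $1$ | between $\gamma_*^2\approx0.811$ and $1-\delta$ |
| Same, robustness on inputs with at most $m$ jobs | $1$ | $\gamma_*^2$ |
| Rejection, fixed $m$ | $1$ | $(m-1)/(2m)$ |

## 2 RELATED WORK

**Classical online scheduling.** List Scheduling places each job on a least-loaded machine and is $(2-1/m)$-competitive (Graham, 1966). Better algorithms keep some machines lightly loaded (Bartal et al., 1995) or choose at random among a few deterministic schedules (Albers, 2002). Section 3.3 uses both ideas.

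**Scheduling with predictions.** The closest work is Anonymous (2026). We take three things from it: the idea of completing a prefix to a perfectly predicted input, the two-cap rule of its Dual-Cap algorithm, and the shape of its hard instance with rejection. Baba et al. (2026) use accept-or-reject predictions without machine assignments and obtain consistency approaching $2-1/m$. We know of no earlier randomized consistency–robustness bounds for the model studied here.

**Consistency–robustness trade-offs.** For randomized ski rental with a large purchase price, the best consistency at robustness $R$ is $R\ln\frac{R}{R-1}$ (Purohit et al., 2018; Wei & Zhang, 2020). Our formula with rejection is a finite-$m$ counterpart of this curve.

**Online vertex cover.** Wang & Wong (2015) gave a water-filling algorithm with ratio $1+\gamma_*\approx1.901$ for fractional vertex cover under vertex arrivals. Lu et al. (2026) proved it optimal, already on complete bipartite graphs. We use their hardness result as a black box, and our contribution to the lower bound is the reduction. Section 3.2 applies the algorithm of Wang and Wong, together with a threshold rounding that they credit to Buchbinder.

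## 3 RANDOMIZED SCHEDULING WITHOUT REJECTION

### 3.1 Problem Setup

There are $m\ge2$ machines. Job $t$ reveals a size $p_t\ge0$ and a predicted machine $h_t\in[m]$, and must be assigned at once. The input length is unknown. For the prefix $I_t$ of the first $t$ jobs, write

$$S_i(t):=\sum_{j\le t:\,h_j=i}p_j,\qquad H_t:=\max_iS_i(t),\qquad B_t:=\max\Big\{\max_{j\le t}p_j,\ \frac1m\sum_{j\le t}p_j\Big\}.$$

Then $B_t\le\mathrm{OPT}(I_t)$. The predictions of an $n$-job input $I$ are *perfect* if $H_n=\mathrm{OPT}(I)$.

Let $C^A(I)$ be the makespan of algorithm $A$. Inputs are fixed independently of its random bits. We call $A$ *$\rho$-robust* if $\mathbb E[C^A(I)]\le\rho\,\mathrm{OPT}(I)$ on all inputs, and *$\rho$-consistent* if this holds on all inputs with perfect predictions. Let $R^{\rm rand}(m,\varepsilon)$ be the infimum of the robustness of $(1+\varepsilon)$-consistent randomized algorithms.

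Let $s_*>1$ solve $s\tanh s=1$, and set

$$\gamma_*:=\frac e2\sqrt{s_*^2-1}\approx0.9008,\qquad \phi(z):=\Big(z+\frac{s_*-1}2\Big)^{\frac{s_*+1}{2s_*}}\Big(\frac{s_*+1}2-z\Big)^{\frac{s_*-1}{2s_*}}.$$

This is the allocation function of Wang & Wong (2015), reflected. By Lemma 6 of Lu et al. (2026), it is positive, increasing and concave on $[0,1]$, with

$$\phi(1)=\gamma_*,\qquad \phi'(z)\,\phi(1-z)=1-z.\tag{1}$$

### 3.2 The Cover-Guided Algorithm

Our first algorithm chooses between the prediction and a deterministic online reference scheduler $\mathcal B$, which it simulates on all jobs. It maintains a growing complete bipartite graph in which each vertex $v$ has a mass $\omega_v$ and a level $z_v\in[0,1]$.

To *insert* a vertex of mass $\omega>0$, find the largest $y\in[0,1]$ with

$$\sum_{v\text{ on the opposite side}}\omega_v\,(y-z_v)^+\le\omega\,\phi(1-y).\tag{2}$$

Raise every opposite level below $y$ to $y$, and give the new vertex level $1-y$. Vertices of mass zero are skipped.

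**Algorithm 1** Cover-Guided Scheduling

1. Draw $U$ uniformly from $(0,1)$, once.
2. When job $t$ arrives, insert a left vertex of mass $C^{\mathcal B}(I_t)-C^{\mathcal B}(I_{t-1})$, and then a right vertex of mass $(\varepsilon/\gamma_*)(H_t-H_{t-1})$.
3. If every left level is at least $U$, copy the action of $\mathcal B$. Otherwise follow the prediction.

**Theorem 1** (Consistency and robustness). *For every $\varepsilon>0$ and every prefix, Algorithm 1 satisfies*

$$\mathbb E[C(I_t)]\le\min\Big\{(1+\varepsilon)H_t,\ \Big(1+\frac{\gamma_*^2}{\varepsilon}\Big)C^{\mathcal B}(I_t)\Big\}.$$

*Proof sketch.* The levels on each side pay for one kind of action. Water-filling keeps their weighted sum below $\gamma_*$ times the mass of the other side. The full proof is in Appendix A.1. □

**Interpretation.** With List Scheduling as the reference, $C^{\mathcal B}=\mathrm{OPT}$ on inputs with at most $m$ jobs. On longer inputs List Scheduling may lose a factor close to two, so Theorem 1 alone does not beat $1/\varepsilon$.

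### 3.3 The Three-Budget Algorithm

To beat $1/\varepsilon$ on all inputs, we randomize the two caps of Dual-Cap. Ignore jobs of size zero, fix $d:=10^{-7}$, and set

$$\alpha_t:=\frac{\ln B_t}{d},\qquad\beta_t:=\frac{\ln(\varepsilon H_t)}{d}.$$

A *budget pair* consists of two nondecreasing sequences $(\xi_t,\eta_t)$, computed online, such that for all $t$,

$$\beta_t-5\le\xi_t\le\beta_t+3,\qquad\alpha_t-5\le\eta_t\le\alpha_t+3,\tag{3}$$

$$\xi_t\ge\alpha_t\quad\text{or}\quad\eta_t\ge\beta_t.\tag{4}$$

The value $X_t:=e^{d\xi_t}$ limits the excess over the predicted loads, and $Y_t/\varepsilon$, with $Y_t:=e^{d\eta_t}$, limits the loads themselves.

**Lemma 2** (Three budgets). *There are three budget pairs such that, for all $t$,*

$$\xi^1_t+\xi^2_t+\xi^3_t\le3\beta_t-1,\qquad\eta^1_t+\eta^2_t+\eta^3_t\le3\alpha_t-1.$$

**Lemma 3** (Feasibility). *Suppose $\varepsilon\le d^2$ and $m\ge1/d$. For every budget pair, some deterministic online algorithm satisfies*

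$$C(I_t)\le\min\{H_t+(1+d^2)X_t,\ Y_t/\varepsilon+7B_t\}\quad\text{for all }t.$$

*Proof sketch.* For Lemma 2, one pair favors following the predictions and another favors overriding them. Whenever $\alpha_t$ and $\beta_t$ are close, one of these pairs has unused budget, which the third pair spends. For Lemma 3, we send jobs that fit under neither cap rule to a small reserve of machines. The cumulative size of these jobs grows geometrically, so they barely interfere with one another. The full proofs are in Appendices A.2 and A.3. □

**Theorem 4** (Randomization helps). *There are absolute constants $\delta,\varepsilon_0>0$ such that $R^{\rm rand}(m,\varepsilon)\le(1-\delta)/\varepsilon$ for all $m$ and all $0<\varepsilon\le\varepsilon_0$.*

*Proof.* Take $\delta:=d/5$ and $\varepsilon_0:=d^2$. If $m<1/d$, following every prediction is $1$-consistent and has robustness $m\le d/\varepsilon$.

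Otherwise, pick one pair of Lemma 2 uniformly at random and run the algorithm of Lemma 3. By Eq. (3) and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E[X_t]\le(1-d/3+25d^2)\,\varepsilon H_t,\qquad\mathbb E[Y_t]\le(1-d/3+25d^2)\,B_t.$$

The expected makespan is therefore at most $(1+\varepsilon)H_t$. Since $7\le7d^2/\varepsilon$, it is also at most $(1-d/3+32d^2)B_t/\varepsilon\le(1-\delta)B_t/\varepsilon$. □

**Interpretation.** The constants are far too small to be of practical use. The theorem shows that no randomized lower bound can reach the deterministic coefficient $1$.

### 3.4 Lower Bounds and Near-Optimality

We first extend Lemma 4 of Anonymous (2026) to randomized algorithms and to several predicted machines.

**Lemma 5** (Consistency limits expected spreading). *Suppose the predictions of a prefix use at most $k<m$ machines and all predicted loads are at most $G>0$. Let $Z$ be the $(k+1)$-th largest load of a $(1+\varepsilon)$-consistent algorithm after this prefix. Then $\mathbb E[\min\{Z,G\}]\le\varepsilon G$.*

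*Proof.* For each machine $i$, append a job of size $G-S_i$ predicted to $i$. The predictions become perfect, with $\mathrm{OPT}=G$. At least $m-k$ appended jobs have size $G$. Either two of them share a machine, or one lands on one of the $k+1$ machines most loaded after the prefix. The makespan is thus at least $G+\min\{Z,G\}$, and consistency gives the claim. □

We next state the vertex cover result. A word over $\{\mathsf L,\mathsf R\}$ describes a complete bipartite graph, where each letter adds one vertex to the indicated side. A *cover rule* assigns levels in $[0,1]$ to the vertices of each word. Levels may not decrease when the word is extended, and any left level and any right level must sum to at least one. For a word $w$, let $a(w)$ and $b(w)$ count its left and right vertices, and let $W_{\mathsf L}(w)$ and $W_{\mathsf R}(w)$ be the sums of their levels.

**Theorem 6** (Lu et al., 2026, Property 1). *For every $0<\gamma'<\gamma_*$ and $C_0\ge0$ there is an integer $T$ such that no cover rule satisfies*

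$$W_{\mathsf L}(w)\le\gamma'\,b(w)+C_0\quad\text{and}\quad W_{\mathsf R}(w)\le\gamma'\,a(w)+C_0$$

*on all words $w$ of length at most $T$.*

They state this for deterministic online fractional cover algorithms. A cover rule yields such an algorithm: call the first vertex left, and set all levels to one if the input leaves the family above.

**Theorem 7** (Randomized robustness lower bound). *For every $0<c<\gamma_*^2$ there is a constant $N$ with the following property. If $0<\varepsilon\le1/N$ and $m\ge N/\varepsilon$, then every $(1+\varepsilon)$-consistent randomized algorithm $A$ has an input $I$ with at most $m$ jobs such that*

$$\mathbb E[C^A(I)]>\frac c\varepsilon\,\mathrm{OPT}(I).$$

*Proof sketch.* Each letter of a word becomes a stage of equal jobs, predicted to a fresh group of machines much larger than all earlier groups. A letter $\mathsf L$ increases the job size, and a letter $\mathsf R$ increases the predicted load. Let $q_t$ be the probability that the algorithm spreads stage $t$ over more machines than all stages together will ever predict. Running maxima of $q_t$ and $1-q_t$ form a cover rule.

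Spreading leaves an excess that no later stage can hide, so consistency bounds $W_{\mathsf L}$. Not spreading nearly reproduces the predicted makespan, so robustness bounds $W_{\mathsf R}$. This contradicts Theorem 6. The full proof is in Appendix A.4. □

**Corollary 8** (Optimality and near-optimality). *As $\varepsilon\to0$ and $m\varepsilon\to\infty$,*

$$\gamma_*^2-o(1)\le\varepsilon\,R^{\rm rand}(m,\varepsilon)\le1-\delta.$$

*Suppose consistency is defined as before, but robustness is either measured against the makespan of List Scheduling or required only on inputs with at most $m$ jobs. Then the optimal robustness is $(\gamma_*^2+o(1))/\varepsilon$ in the same limit.*

*Proof.* The first claim combines Theorems 4 and 7. The second combines Theorems 1 and 7, since List Scheduling is optimal on inputs with at most $m$ jobs. □

**Interpretation.** Dual-Cap is asymptotically within a factor $1/\gamma_*^2<1.233$ of every randomized algorithm with the same consistency. A larger lower bound would need inputs on which List Scheduling is itself suboptimal.

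## 4 RANDOMIZED SCHEDULING WITH REJECTION

### 4.1 Problem Setup

Job $t$ now also reveals a penalty $r_t\ge0$, and the prediction $h_t=0$ recommends rejection. The cost $C$ is the makespan of the accepted jobs plus the penalties of the others. Following all predictions costs $\widehat C_t:=H_t+\sum_{j\le t:\,h_j=0}r_j$, and the predictions are perfect if $\widehat C_n=\mathrm{OPT}(I)$. Define $R^{\rm rand}_{\rm rej}(m,\varepsilon)$ as in Section 3.1.

For $R>1$, put $x:=(1-1/R)^{1/m}$ and

$$c_m(R):=mR\,(1-x)=\frac{m}{1+x+\dots+x^{m-1}}.\tag{5}$$

The second form shows that $c_m$ decreases strictly from $m$ to $1$.

### 4.2 The Shared-Profile Algorithm

In the predicted schedule, a job with $h_t\ne0$ occupies the interval $J_t:=[S_{h_t}(t-1),S_{h_t}(t))$. The algorithm maintains one step function $F:[0,\infty)\to[0,1]$ for all machines. Informally, $F(y)$ is the probability that height $y$ has been paid for. Each job raises $F$ on its own interval, as far as its penalty allows.

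**Algorithm 2** Shared-Profile Scheduling, with parameter $R>1$

1. Set $F\equiv0$ and draw $U$ uniformly from $(0,1)$, once.
2. If job $t$ has $h_t=0$, reject it when $r_t\le p_t$, and otherwise place it on any machine.
3. If job $t$ has $h_t\neq0$, let $\lambda_t$ be the largest $\lambda\in[0,1]$ with
$$\int_{J_t}(\lambda-F(y))^+\,dy\le(R-1+\lambda)\,r_t.\tag{6}$$
Replace $F$ by $\max\{F,\lambda_t\}$ on $J_t$. Accept the job on $h_t$ if $U\le\lambda_t$, and reject it otherwise.

### 4.3 Performance Guarantees

**Theorem 9** (Consistency and robustness). *For every $R>1$ and every prefix, Algorithm 2 satisfies*

$$\mathbb E[C(I_t)]\le\min\{c_m(R)\,\widehat C_t,\ \max\{m,R\}\,\mathrm{OPT}(I_t)\}.$$

*Proof sketch.* The integral of $F$ pays for the jobs accepted in Step 3. Charging the expected cost to jobs gives robustness. Charging it to heights gives consistency, because each height is raised at most $m$ times. The full proof is in Appendix B.1. □

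**Interpretation.** The first bound holds for arbitrary predictions. The guarantee therefore degrades linearly in the prediction error $\widehat C_n-\mathrm{OPT}(I)$ until it reaches the robustness bound.

### 4.4 Lower Bounds and Optimality

**Theorem 10** (Randomized robustness lower bound). *For every $m\ge2$ and $R>1$, every $c_m(R)$-consistent randomized algorithm has robustness at least $R$.*

*Proof sketch.* Present $m-1$ unit jobs with the same penalty $1-x$, predicted to distinct machines. Robustness below $R$ forces an expected penalty above $c_m(R)-1$. One more job makes the predictions perfect. The full proof is in Appendix B.2. □

**Theorem 11** (Optimality). *Let $0<\varepsilon\le c_m(m)-1$, which holds in particular if $0<\varepsilon\le(m-1)/(2m^2)$. Then $R^{\rm rand}_{\rm rej}(m,\varepsilon)$ is the unique solution $R$ of $c_m(R)=1+\varepsilon$, and*

$$\frac{m-1}{2m\varepsilon}\le R^{\rm rand}_{\rm rej}(m,\varepsilon)\le\frac{m-1}{2m\varepsilon}+1.$$

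*Proof.* The assumption means that $R\ge m$, so Theorems 9 and 10 match. The binomial series gives $c_m(R)-1=\sum_{k\ge1}\kappa_kR^{-k}$, where $\kappa_1=\frac{m-1}{2m}$ and $\kappa_{k+1}/\kappa_k=\frac{k+1-1/m}{k+2}\in(0,1)$. Hence $\kappa_1/R\le c_m(R)-1\le\kappa_1/(R-1)$ for all $R>1$, which yields the remaining claims. □

**Interpretation.** For fixed $m$ and $\varepsilon\to0$, randomization divides the optimal deterministic robustness by $2m/(m-1)$, which is four on two machines.

Some restriction on $m$ in Theorem 11 is necessary. If $r_t=p_t$ for all jobs, any rejection can be replaced by an arbitrary assignment at no extra cost, so $R^{\rm rand}_{\rm rej}\ge R^{\rm rand}$. By Theorem 7, the coefficient of $1/\varepsilon$ rises from below $1/2$ for fixed $m$ to at least $\gamma_*^2$ when $m\varepsilon\to\infty$.

## 5 CONCLUSION

We studied how far randomization improves scheduling with predicted assignments. With rejection, we found the exact trade-off at all robustness levels $R\ge m$. Without rejection and with many machines, the leading constant is at least $\gamma_*^2\approx0.811$. This is tight against List Scheduling and on inputs with at most $m$ jobs. Against the optimum on all inputs, we proved only that the constant lies in $[\gamma_*^2,1-\delta]$. Its exact value, and the trade-off with rejection for $R<m$, remain open.

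## A DEFERRED PROOFS FOR SECTION 3

### A.1 Consistency and Robustness of Cover-Guided Scheduling

*Proof of Theorem 1.* For each side $\Sigma$, with opposite side $\bar\Sigma$, we claim the invariant

$$V_\Sigma:=\sum_{v\in\Sigma}\omega_vz_v\le\sum_{v\in\bar\Sigma}\omega_v\,\phi(z_v).\tag{7}$$

Consider an insertion, and let $D$ be the left-hand side of Eq. (2) at the chosen $y$.

- If the new vertex joins $\bar\Sigma$, the left-hand side of Eq. (7) grows by $D$ and its right-hand side grows by $\omega\phi(1-y)\ge D$.
- If it joins $\Sigma$, the left-hand side grows by $\omega(1-y)$. By concavity, the right-hand side grows by at least $\phi'(y)D\ge0$. This suffices when $y=1$. When $y<1$, Eq. (2) is an equality, and $\phi'(y)D=\omega(1-y)$ by Eq. (1).

After job $t$, the left mass is $C^{\mathcal B}(I_t)$ and the right mass is $\varepsilon H_t/\gamma_*$. Since $z_v\le1$ and $\phi\le\gamma_*$,

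$$V_{\mathsf L}\le\min\{C^{\mathcal B}(I_t),\ \varepsilon H_t\},\qquad V_{\mathsf R}\le\min\{\varepsilon H_t/\gamma_*,\ \gamma_*C^{\mathcal B}(I_t)\}.\tag{8}$$

Let $s\le t$ be the last job that copies $\mathcal B$, if there is one. The copying jobs have makespan at most $C^{\mathcal B}(I_s)$. All left vertices present at time $s$ have level at least $U$ from then on. So this makespan is at most the total mass of left vertices with $z_v\ge U$ at time $t$, whose expectation is $V_{\mathsf L}$.

Now let $s\le t$ be the last job that follows the prediction in Step 3, if there is one. These jobs have makespan at most $H_s$. Opposite levels always sum to at least one, and at time $s$ some left level is below $U$. Hence all right levels at time $s$ exceed $1-U$. The same argument bounds the expected makespan of these jobs by $(\gamma_*/\varepsilon)V_{\mathsf R}$.

Thus $\mathbb E[C(I_t)]\le V_{\mathsf L}+(\gamma_*/\varepsilon)V_{\mathsf R}$, and Eq. (8) gives both bounds. □

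### A.2 The Three Budgets

*Proof of Lemma 2.* The sequences $\alpha_t$ and $\beta_t$ are nondecreasing. Put $\zeta_t:=\alpha_t-\beta_t$. With $s$ ranging over times up to $t$, define

$$\begin{aligned}
\xi^1_t&:=\max\big(\{\beta_t-5\}\cup\{\beta_s-3:\zeta_s<-3\}\big),&\eta^1_t&:=\alpha_t+3,\\
\eta^2_t&:=\max\big(\{\alpha_t-5\}\cup\{\alpha_s-3:\zeta_s>3\}\big),&\xi^2_t&:=\beta_t+3,
\end{aligned}$$

$$\begin{aligned}
\xi^3_t&:=\max\big(\{\beta_t-1\}\cup\{\alpha_s:|\zeta_s|<1,\ \xi^1_s=\beta_s-5\}\big),\\
\eta^3_t&:=\max\big(\{\alpha_t-1\}\cup\{\beta_s:|\zeta_s|<1,\ \eta^2_s=\alpha_s-5\}\big).
\end{aligned}$$

All six sequences are nondecreasing and satisfy Eq. (3). The construction is symmetric under exchanging $\alpha$ with $\beta$, $\xi$ with $\eta$, and pair 1 with pair 2.

**Condition (4).** Pair 1 has $\eta^1_t\ge\beta_t$ if $\zeta_t\ge-3$, and $\xi^1_t\ge\beta_t-3>\alpha_t$ otherwise. Pair 2 is symmetric.

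For pair 3, the condition is immediate if $|\zeta_t|\ge1$. If $|\zeta_t|<1$, it suffices to show that $\xi^1_t=\beta_t-5$ or $\eta^2_t=\alpha_t-5$. If both fail, there are distinct $s,u\le t$ with

$$\zeta_s<-3,\quad\beta_s>\beta_t-2,\qquad\zeta_u>3,\quad\alpha_u>\alpha_t-2.$$

By symmetry assume $u<s$. Then $\beta_t\ge\beta_s>\alpha_s+3\ge\alpha_u+3>\alpha_t+1$, contradicting $|\zeta_t|<1$.

**The sums.** By symmetry it suffices to prove $\xi^1_t+\xi^3_t\le2\beta_t-4$. We always have $\xi^1_t\le\beta_t-3$ and $\xi^3_t\le\beta_t+1$. So the claim holds if $\xi^1_t=\beta_t-5$ or $\xi^3_t=\beta_t-1$. Otherwise there are $s,u\le t$ with

$$\zeta_s<-3,\quad\beta_s-3>\beta_t-5,\qquad\xi^1_u=\beta_u-5,\quad\alpha_u>\beta_t-1.$$

If $s\le u$, then $\xi^1_u\ge\beta_s-3>\beta_u-5$. If $u<s$, then $\alpha_u\le\alpha_s<\beta_t-3$. Both are contradictions. □

### A.3 Feasibility of a Budget Pair

*Proof of Lemma 3.* Eqs. (3) and (4) give

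$$e^{-5d}\varepsilon H_t\le X_t\le2\varepsilon H_t,\qquad\tfrac12B_t\le e^{-5d}B_t\le Y_t\le2B_t,\tag{9}$$

and at every time $X_t\ge B_t$ or $Y_t\ge\varepsilon H_t$.

**The algorithm.** Designate $k:=2\lceil\sqrt d\,m/2\rceil$ *reserve* machines, and call the others *ordinary*. Since $m\ge1/d$, we have $\sqrt d\,m\le k\le(\sqrt d+2d)m$. Each job will be *regular* or *exceptional*, and $\ell_i(t)$ denotes the load of regular jobs on machine $i$. Set $\tau_i(t):=X_t$ on ordinary machines and $\tau_i(t):=0$ on reserve machines.

When job $t$ arrives, machine $i$ is *full* if $\ell_i(t-1)>(1/\varepsilon+2)Y_t$. It is *admissible* if it is not full and $\ell_i(t-1)+p_t\le S_i(t)+\tau_i(t)$. If some machine is admissible, place the job on one as a regular job, preferring $h_t$. Otherwise the job is exceptional and goes to a reserve machine of least exceptional load.

By induction,

$$\ell_i(t)\le S_i(t)+\tau_i(t),\qquad\ell_i(t)\le(1/\varepsilon+2)Y_t+B_t\le Y_t/\varepsilon+5B_t.\tag{10}$$

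By the first inequality, the predicted machine is inadmissible only when it is full.

**Exceptional jobs are large.** Fix an exceptional job $t$ of size $p$. Write $\ell_i$ for $\ell_i(t-1)$, and drop the index $t$ elsewhere. Let $Q$ be the total size of exceptional jobs, including this one. Then $Q=\sum_i(S_i-\ell_i)$.

If $Y\ge\varepsilon H$, then $\ell_i\le H+X\le(1/\varepsilon+2)Y$ for all $i$, so $h_t$ would be admissible. Hence $Y<\varepsilon H$, and therefore $X\ge B\ge p$. Put $\sigma:=B/X\le1$. We split the sum for $Q$ into three parts.

1. *Full machines.* Let $\theta:=Y/(\varepsilon H)<1$. Each full machine has $\ell_i>Y/\varepsilon\ge\theta S_i$, and $\theta\ge(1-10d)\sigma$ by Eq. (9). Together they contribute at most $(1-\theta)mB\le(\sigma(1-\sigma)+10d)\,mX$. There are at most $2\varepsilon m$ of them, since each has load above $B/(2\varepsilon)$.

2. *Ordinary machines that are not full.* There are at least $m-k-2\varepsilon m\ge(1-2\sqrt d)m$ of them. Each is inadmissible, so it contributes less than $p-X\le0$.

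3. *Reserve machines that are not full.* Say that machine $i$ *loses* job $s$ if $h_s=i$ and the job is not placed on $i$ as a regular job. Call job $s$ *early* if $B_s\le dB$, and *late* otherwise. Early jobs have total size at most $dmB$, so machines that lost no late job contribute at most $dmB$ together. A machine that lost a late job was full at that time, so its load exceeds $dB/(2\varepsilon)\ge B/(2d)$. There are at most $2dm$ such machines, and each contributes less than $p\le B$ because it is inadmissible. This part totals at most $3dmX$.

Adding the three parts gives

$$0<\frac{Q}{mX}\le\sigma(1-\sigma)+13d-(1-2\sqrt d)\Big(1-\frac pX\Big).\tag{11}$$

Since $\sigma(1-\sigma)\le1/4$, this forces $X\le2p$. Since $p/X\le\sigma$, the right-hand side is also at most $(1-\sigma)\big(2\sqrt d-(1-\sigma)\big)+13d\le14d$. Consequently,

$$Q\le28\,dm\,p.\tag{12}$$

**Loads on the reserve.** Number the exceptional jobs $1,2,\dots$, with sizes $\tilde p_j$ and partial sums $Q_j$, and set $Q_j:=0$ for $j\le0$. Eq. (12) gives $Q_{j-1}\le e^{-1/(28dm)}Q_j$.

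When exceptional job $j$ arrives, at least $k/2$ reserve machines hold no exceptional job of index above $j-k/2$. The least exceptional load on the reserve is then at most

$$\frac2k\,Q_{j-k/2}\le\frac2k\,e^{-k/(56dm)}\cdot28\,dm\,\tilde p_j\le56\sqrt d\;e^{-1/(56\sqrt d)}\,\tilde p_j\le d^2\,\tilde p_j,$$

where the last step uses $d=10^{-7}$. Every exceptional job up to time $t$ has size at most $\min\{X_t,B_t\}$. So every exceptional load at time $t$ is at most $(1+d^2)\min\{X_t,B_t\}$. Adding this to Eq. (10), with $\tau_i=0$ on the reserve, proves both bounds. □

### A.4 Randomized Robustness Lower Bound

*Proof of Theorem 7.* Let $\gamma:=\sqrt c$ and choose $\gamma'\in(\gamma,\gamma_*)$. Take $T$ from Theorem 6 for $\gamma'$ and $C_0=2$. Choose an integer $M>3$ with $\gamma/(1-3/M)\le\gamma'$, and set

$$K_t:=M+M^2+\dots+M^t,\qquad K:=K_T,\qquad N:=MK(T+1)/\gamma,$$

with $K_0:=0$. These constants depend only on $c$.

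Let $\varepsilon\le1/N$ and $m\ge N/\varepsilon$. Suppose that $A$ is $(1+\varepsilon)$-consistent and that $\mathbb E[C^A(I)]\le(\gamma^2/\varepsilon)\,\mathrm{OPT}(I)$ on all inputs with at most $m$ jobs. We construct a cover rule that contradicts Theorem 6.

**The inputs.** Let $w$ be a word of length $n$, where $1\le n\le T$. Let $a_t$ and $b_t$ count the letters $\mathsf L$ and $\mathsf R$ among its first $t$ letters, and put $G_t:=\gamma(b_t+1)/\varepsilon$. The input $I(w)$ has $n$ stages. In stage $t$, for each of the $M^t$ machines $K_{t-1}+1,\dots,K_t$, we release $\lfloor G_t/(a_t+1)\rfloor$ jobs of size $a_t+1$ predicted to that machine.

Since $G_t\ge\gamma N$, we have

$$a_t+1\le T+1\le G_t/M.\tag{13}$$

So stage $t$ has total size at least $M^t(1-1/M)G_t$. After it, the predictions use $K_t\le K<m$ machines and all predicted loads are at most $G_t$. The whole input has at most $K(T+1)/\varepsilon\le m$ jobs, and hence $\mathrm{OPT}(I(w))=a_n+1$.

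**The cover rule.** Let $D_t$ be the event that $A$ places the jobs of stage $t$ on more than $K$ distinct machines, and let $q_t:=\Pr[D_t]$. This probability depends only on the first $t$ letters. Give the vertex at position $j$ of $w$ the level

$$\max_{j\le t\le n}q_t\quad\text{if it is left},\qquad\max_{j\le t\le n}(1-q_t)\quad\text{if it is right}.$$

Levels do not decrease when $w$ is extended. Left levels are at least $q_n$ and right levels are at least $1-q_n$. This is therefore a cover rule.

**The left side.** Let $Z$ be the $(K+1)$-th largest load at the end of $I(w)$. Suppose the $i$-th left vertex has position $j$. For $j\le t\le n$, the event $D_t$ implies $Z\ge a_t+1>i$. The level of this vertex is thus at most $\Pr[Z\ge i]$. By Eq. (13) and Lemma 5,

$$W_{\mathsf L}(w)\le\sum_{i=1}^{a_n}\Pr[Z\ge i]\le\mathbb E[\min\{Z,G_n\}]\le\varepsilon G_n=\gamma(b_n+1)\le\gamma'b_n+2.\tag{14}$$

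**The right side.** Let $E_t$ be the event that, just after stage $t$, the $(K_t+1)$-th largest load exceeds $G_t/(MK)$. Lemma 5 with $k=K_t$ and Markov's inequality give $\Pr[E_t]\le MK\varepsilon$.

Suppose that neither $D_t$ nor $E_t$ occurs. Then stage $t$ occupies at most $K$ machines, and at most $G_t/M$ of its total size lies outside the $K_t$ most loaded machines. Since $M^t/K_t\ge1-1/M$, the final makespan $C:=C^A(I(w))$ satisfies

$$C\ge\frac{M^t(1-1/M)G_t-G_t/M}{K_t}\ge\Big(1-\frac3M\Big)G_t.$$

Put $\mu:=(1-3/M)\gamma/\varepsilon$. We have shown that

$$1-q_t\le\Pr[C\ge\mu(b_t+1)]+MK\varepsilon.$$

From the arrival of the $i$-th right vertex onward, $b_t\ge i$. Its level is therefore at most $\Pr[C\ge\mu i]+MK\varepsilon$. Summing over $i$ and using the assumed robustness,

$$W_{\mathsf R}(w)\le\frac{\mathbb E[C]}{\mu}+TMK\varepsilon\le\frac{\gamma\,(a_n+1)}{1-3/M}+1\le\gamma'a_n+2.\tag{15}$$

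Eqs. (14) and (15) hold for every word of length at most $T$, contradicting Theorem 6. □

## B DEFERRED PROOFS FOR SECTION 4

### B.1 Consistency and Robustness of Shared-Profile Scheduling

*Proof of Theorem 9.* For a job $j$ with $h_j\ne0$, let $\Delta_j$ be the increase it causes in $\int F$. The intervals of jobs predicted to the same machine are disjoint, and $F\ge U$ on the interval of every job accepted in Step 3. These jobs therefore have makespan at most the measure of $\{y:F(y)\ge U\}$. The expectation of this measure is $\int F=\sum_j\Delta_j$. Hence

$$\mathbb E[C(I_t)]\le\sum_{j\le t:\,h_j\ne0}\chi_j+\sum_{j\le t:\,h_j=0}\min\{p_j,r_j\},\qquad\chi_j:=\Delta_j+(1-\lambda_j)r_j.\tag{16}$$

If $\lambda_j<1$, maximality and continuity make Eq. (6) an equality. So in all cases, including $\lambda_j=1$,

$$\chi_j=\frac{R\,\Delta_j}{R-1+\lambda_j}.\tag{17}$$

**Robustness.** Eq. (6) gives $\chi_j\le Rr_j$. Also $\Delta_j\le\lambda_jp_j$ and $R\lambda_j\le R-1+\lambda_j$, so $\chi_j\le p_j$. Every job thus contributes at most $\min\{p_j,Rr_j\}$ to Eq. (16). If an optimal solution has makespan $C^*$ and total penalty $\Pi^*$, these contributions sum to at most $mC^*+R\,\Pi^*\le\max\{m,R\}\,\mathrm{OPT}(I_t)$.

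**Consistency.** Let $u_j(y)$ be the value of $R-1+F(y)$ after job $j$. Eq. (17) can be written as

$$\chi_j=R\int_{J_j}\Big(1-\frac{u_{j-1}(y)}{u_j(y)}\Big)\,dy.$$

Fix a height $y\in[0,H_t)$. It lies in at most one interval $J_j$ per machine. List the corresponding ratios $u_{j-1}(y)/u_j(y)$, and pad the list with ones to length $m$. The product of the list telescopes to $u_0(y)/u_t(y)\ge(R-1)/R=x^m$. By the AM–GM inequality, its sum is at least $mx$.

Integrating over $y$ gives $\sum_j\chi_j\le mR(1-x)H_t=c_m(R)H_t$. Since $c_m(R)\ge1$, Eq. (16) is at most $c_m(R)\,\widehat C_t$. □

### B.2 Randomized Robustness Lower Bound

*Proof of Theorem 10.* Suppose an algorithm is $\rho$-robust with $\rho<R$, and let $r:=1-x$. For $j=1,\dots,m-1$, present a job with size $1$, penalty $r$ and prediction $j$. Let $\pi_j$ be the probability that at least one of the first $j$ jobs is accepted, and let $\Pi_j$ be the expected penalty paid for them, with $\Pi_0:=0$.

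Job $j$ is rejected with probability at least $1-\pi_j$. Rejecting all of the first $j$ jobs costs $jr$, and the input may end after job $j$. Therefore

$$\Pi_j-\Pi_{j-1}\ge r(1-\pi_j),\qquad\pi_j+\Pi_j\le\rho jr<Rjr.$$

Define $v_j:=R-1+Rjr-\Pi_j$, so that $v_0=R-1$. The two inequalities give

$$v_j-v_{j-1}\le r(R-1+\pi_j)<r\,v_j,$$

that is, $xv_j<v_{j-1}$. Hence $v_{m-1}<(R-1)x^{-(m-1)}=Rx$, and

$$\Pi_{m-1}>R-1+R(m-1)r-Rx=mRr-1=c_m(R)-1.$$

Now append a job with size $1$, penalty $1$ and prediction $m$. This job forces a cost of at least one whether it is accepted or rejected, and following all predictions costs exactly one. The predictions are thus perfect, with $\mathrm{OPT}=1$. The algorithm's expected cost is at least $1+\Pi_{m-1}>c_m(R)$, so it is not $c_m(R)$-consistent. □
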